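# Fractional Replicas: What the Guiding Variable of Entropy-MCMC Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-MCMC ties the model parameter to a guiding variable in order to sample from flat basins. However, its joint target is a one-replica local-entropy measure, whose parameter marginal is the unchanged posterior. Observing that mini-batch noise reaches the parameter but not the guide, we ask how many replicas the running algorithm is worth. On a manifold of minimizers at low noise, we find its sampling law in closed form at every stable step size, with a finite-time error bound. The replica number $y$ is real and can be negative. For small steps and the mini-batch noise of a well-specified model, $y<1$: the guide makes the samples sharper than those of SGLD. With exact gradients and a noiseless guide, $y=2$. For small steps and isotropic noise, we further prove that every elastic network of workers and guides samples a product of local entropies. Conversely, every product of $n$ local entropies with positive real exponents is sampled by exactly one system of $n$ noiseless guides, at one gradient per step. For a single guide, the same $y$ is the sharp bound on the factor by which a basin can be deepened.

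## 1 Introduction

Local entropy scores a parameter by the posterior mass around it. Raising that mass to a power $y>1$ favors flat regions. The usual ways to do so require a nested Markov chain (Chaudhari et al., 2019) or $y$ replicas of the model, as in the Robust Ensemble (Baldassi et al., 2016). Entropy-MCMC (EMCMC; Li & Zhang, 2024) avoids both. It attaches one guiding variable to the parameter by a spring and runs stochastic gradient Langevin dynamics (SGLD) on the pair.

However, the source of its preference for flatness is unclear. Li & Zhang note that their joint target is the case $y=1$, and their convergence analysis assumes strong convexity, which leaves no minimizers to choose between. The implemented algorithm also differs from its target in one important way. The guide's gradient is computed exactly, so only the parameter receives mini-batch noise. At the low temperatures that work best in their experiments, the pair need not be near equilibrium.

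In this paper, we ask: **how many replicas is the guiding variable worth?** Our contributions are as follows.

- We determine the low-noise sampling law of discrete-time EMCMC on a manifold of minimizers (Theorems 1 and 2). It contains an explicit real power of the local entropy, which can have either sign.
- We classify the laws sampled by elastic networks, and we solve the inverse problem exactly and uniquely (Theorems 3 and 4).
- We show that a guide multiplies the escape barrier of a basin by a factor between $1$ and $y$. The two ends are reached by narrow and wide basins (Theorem 5).

## 2 Related Works

**Replicas and Two Temperatures.** The idea that a ratio of temperatures acts as a real replica number is due to Coolen et al. (1993). Dotsenko et al. (1994) considered negative values, and Alberici et al. (2024) gave a rigorous convergence analysis. Chaudhari et al. (2018) related elastic averaging (Zhang et al., 2015) to local entropy by homogenization. These results require widely separated time scales, whereas EMCMC moves both variables at the same speed. We show that a replica law holds at every ratio of speeds, with a different exponent and smoothing scale.

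**Noisy Dynamics near Minimizers.** Building on Katzenberger (1991), Li et al. (2022) derived the limiting diffusion of SGD along a manifold of minimizers. Extensions cover momentum (Cowsik et al., 2022), local SGD (Gu et al., 2023) and noise injection (Shalova et al., 2024). Theorem 1 is a quantitative ergodic version of this reduction, uniform in the step size, and uses the Poisson-equation method of Mattingly et al. (2010). Our main results identify and invert the resulting law. Bruno et al. (2025) obtain a different bias, by the Hessian trace, from a modified SGLD. Regarding barriers, Ilg & Barrat (2007) report activation temperatures intermediate between those of two baths. Theorem 5 proves sharp bounds of this kind for a guide.

## 3 Preliminaries

**Local Entropy.** For a smooth loss $f$ on $\mathbb R^d$, a scale $\ell>0$ and a noise level $\varepsilon$, let
$$\mathcal F(a;\ell)=\log\int_\Theta \exp\Big\{-\frac1\varepsilon\Big(f(\theta)+\frac{|\theta-a|^2}{2\ell}\Big)\Big\}d\theta .$$
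The *$y$-replica measure* is proportional to $e^{y\mathcal F(a;\ell)}da$. For integer $y$, it is the law of a center coupled to $y$ copies of the model.

**Entropy-MCMC.** With step size $\alpha$, temperature $\varepsilon T$ and standard Gaussian $\xi_1,\xi_2$, the simultaneous update is
$$\begin{aligned}
\theta&\leftarrow\theta-\alpha\big(\nabla f(\theta)+(\theta-\theta_a)/\eta\big)+\sqrt{2\alpha\varepsilon T}\,\xi_1+\sqrt{2\alpha\varepsilon}\,\zeta,\\
\theta_a&\leftarrow\theta_a-\alpha(\theta_a-\theta)/\eta+\sqrt{2\alpha\varepsilon T}\,\xi_2 .
\end{aligned}\tag{1}$$
Here $\zeta$ collects all noise that reaches only $\theta$. For batches of size $B$ drawn with replacement, take $\varepsilon=\alpha/(2B)$. The covariance of $\zeta$ is then the per-example gradient covariance. Thus $\varepsilon\to0$ covers both small steps and large batches.

**Valleys.** A *valley* is a compact connected smooth submanifold $\mathcal M$ without boundary, with $1\le\dim\mathcal M<d$, on which
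$$\nabla f=0,\qquad H:=\nabla^2f\succeq0,\qquad \ker H(x)=T_x\mathcal M .$$
This is the usual model of an overparameterized minimum. We write $\lambda_j(x)$ for the nonzero eigenvalues of $H(x)$, $\det_+H$ for their product, and $\Lambda=\max_{\mathcal M}\|H\|$. We take $\Theta$ to be a small tubular neighborhood of $\mathcal M$.

## 4 Fractional Replicas

Section 4.1 explains how to read a replica number from a law on a valley. Section 4.2 introduces the samplers.

### 4.1 From Local Entropy to a Replica Number

With $dx$ the volume measure on $\mathcal M$, define
$$\mu(dx)\propto{\det}_+H(x)^{-1/2}dx,\qquad E_\ell(x)=\det(I+\ell H(x))^{-1/2}.$$
The posterior $\propto e^{-f/\varepsilon}$ on $\Theta$ converges weakly to $\mu$ as $\varepsilon\to0$ (Hwang, 1980).

**Lemma 1.** *As $\varepsilon\to0$, $e^{\mathcal F(x;\ell)}$ is proportional to $E_\ell(x)(1+o(1))$ on $\mathcal M$. For real $y>0$, the $y$-replica measure converges weakly to the law proportional to $E_\ell^{\,y-1}\mu$.*

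We therefore say that a factor $E_\ell^{\,y-1}$ represents $y$ replicas at scale $\ell$, for any real $y$.

### 4.2 Sampling with Elastic Networks

An *elastic network* is a connected graph with nodes $\theta_1,\dots,\theta_N\in\mathbb R^d$. The first $p\ge1$ nodes are *workers*, with weights $\gamma_i=1$. The others are *guides*, with arbitrary weights $\gamma_i>0$. The energy and the update are
$$U=\sum_{i\le p}f(\theta_i)+\sum_{\text{edges }ij}\frac{|\theta_i-\theta_j|^2}{2\eta_{ij}},$$
$$\theta_i\leftarrow\theta_i-\frac{\alpha}{\gamma_i}\nabla_iU+\sqrt{\frac{2\alpha\varepsilon T}{\gamma_i}}\,\xi_i+\mathbf 1_{i\le p}\sqrt{2\alpha\varepsilon}\,\zeta_i .$$
One step costs $p$ gradients. SGLD is a single worker, and EMCMC adds one guide of weight $1$. A *star* is one worker with guides attached only to it.

Theorem 4 will show that the following star samples the $y$-replica law on every valley as $\alpha,\varepsilon\to0$. The update is one-worker elastic averaging with injected noise. Our contribution is its calibration.

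> **Algorithm 1: Sampling with $y$ replicas, for any real $y>1$**
>
> Initialize $\theta_a\leftarrow\theta$. At each iteration, update simultaneously and collect $\theta$:
>
> $\theta\leftarrow\theta-\alpha\big(\nabla f(\theta)+\frac{y-1}{y\ell}(\theta-\theta_a)\big)+\sqrt{2\alpha\varepsilon}\,\xi$
>
> $\theta_a\leftarrow\theta_a+\frac{\alpha}{y\ell}(\theta-\theta_a)$

## 5 Theoretical Analysis

Fix a valley and a network. Let $L$ be the graph Laplacian with edge weights $1/\eta_{ij}$, and let $P$ be the coordinate projector onto the workers. Set
$$A_\lambda=\operatorname{diag}(\gamma)^{-1/2}L\operatorname{diag}(\gamma)^{-1/2}+\lambda P,\qquad\Gamma=\sum_i\gamma_i .$$

**Assumption 1 (Stability).** $\alpha\le\alpha_0$, where $\alpha_0\|A_\Lambda\|<2$.

**Assumption 2 (Noise).** Given the past, all $\xi_i$ and $\zeta_i$ are independent, and $\zeta_i$ is centered with covariance $S(\theta_i)$. Near $\mathcal M$, $S$ is Lipschitz and each moment of $\zeta_i$ is uniformly bounded. On $\mathcal M$, $S=s(H)$ for a smooth function $s\ge0$. Finally, $T\ge0$ and $T+s(0)>0$.

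A constant $s$ describes extra isotropic noise on the workers. The case $s(\lambda)=\lambda$, which we call *Fisher noise*, is the mini-batch noise of a negative log-likelihood whenever the models in $\mathcal M$ reproduce the conditional law of the labels. This follows from the information identity.

Let $C_\lambda$ solve the $N\times N$ equation
$$A_\lambda C+CA_\lambda-\alpha A_\lambda CA_\lambda=2\big(TI+s(\lambda)P\big),\tag{2}$$
and define
$$\kappa(\lambda)=\operatorname{tr}(PC_\lambda),\qquad \bar T=T+\frac{p\,s(0)}{\Gamma},\qquad W(x)=\frac1{2\bar T}\sum_j\int_\Lambda^{\lambda_j(x)}\kappa(\lambda)\,d\lambda .$$
Let $\nu_\alpha\propto e^{-W}dx$ be the corresponding probability measure on $\mathcal M$.

**Theorem 1.** *Under Assumptions 1 and 2, start all nodes within a sufficiently small fixed distance of a common point of $\mathcal M$. For every bounded smooth $g$ and every $m\ge1$, each node $i$ satisfies*
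$$\mathbb E\Big|\frac1K\sum_{k<K}g(\theta_i^k)-\int g\,d\nu_\alpha\Big|\le C\big(\sqrt\varepsilon+t^{-1/2}+t\varepsilon^m\big),\qquad t=\alpha\varepsilon K,$$
*where $C$ is independent of $\alpha\in(0,\alpha_0]$, $\varepsilon\in(0,1]$ and $K$.*

In particular, $K\asymp1/(\alpha\varepsilon^2)$ iterations give error $O(\sqrt\varepsilon)$. The law $\nu_\alpha$ is within $O(\alpha)$ of the small-step law $\nu_0$, obtained by setting $\alpha=0$ in (2).

We now compute $\nu_\alpha$ for EMCMC. Put
$$\beta=1-\frac\alpha\eta,\qquad \ell=\frac{\eta-\alpha}2,\qquad w=\frac{\beta}{1+\beta^2},\qquad\lambda_*=\frac{4\beta}{\alpha(1+\beta)}.$$
A step size is stable exactly when $\alpha<\eta$ and $\Lambda<\lambda_*$.

**Theorem 2.** *For EMCMC with $s(\lambda)=s_0+s_1\lambda$, at every stable step size,*
$$\nu_\alpha\propto E_\ell^{\,y-1}\,\det(I-H/\lambda_*)^{\chi/2}\,\mu,$$
*where*
$$y=1+w\,\frac{s_0-s_1/\ell}{T+s_0/2},\qquad\chi=\frac{T+(w+\frac12)\,s(\lambda_*)}{T+s_0/2}.$$
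*In the small-step limit,*
$$\nu_0\propto E_{\eta/2}^{\,y-1}\exp\Big\{-\frac{s_1\operatorname{tr}H}{2T+s_0}\Big\}\mu,\qquad y=1+\frac{s_0-2s_1/\eta}{2T+s_0}.\tag{3}$$

For comparison, SGLD has $\kappa=(T+s(\lambda))\big(\frac1\lambda+\frac1{2/\alpha-\lambda}\big)$ and $\bar T=T+s(0)$. Three consequences follow.

1. **With exact gradients, the guide adds no replica.** If $s=0$, then $y=\chi=1$. The law is that of SGLD with step size $2/\lambda_*$.

2. **With Fisher noise, the guide subtracts replicas.** At the same step size, batch size and temperature, the small-step laws satisfy
$$\nu_0^{\rm EMCMC}\propto E_{\eta/2}^{-1/(\eta T)}\,\nu_0^{\rm SGLD}.$$
The density ratio decreases with $E_{\eta/2}$, so on every valley the local entropy is stochastically *smaller* under EMCMC. The guide cancels up to half of SGLD's trace penalty, and $y=1-1/(\eta T)$ is negative when $\eta T<1$.

3. **Removing the guide's noise reverses the effect.** Deleting $\xi_2$ from (1) amounts to setting $T=0$ and absorbing $\xi_1$ into $\zeta$. With exact gradients, (3) gives $y=2$. For general $s$, the small-step penalty has slope $\kappa/\bar T=\frac{s(\lambda)}{s(0)}\big(\frac1\lambda+\frac1{\lambda+2/\eta}\big)$ by (8) below. SGLD with the same total noise on $\theta$ has only the first term.

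The appearance of local entropy is a general property of elastic networks. From now on, let $s\equiv s_0$, and define the worker temperature and the replica number by
$$T_1=T+s_0,\qquad y=pT_1/\bar T .$$

**Theorem 3.** *For every elastic network there are finitely many $\ell_k>0$ and $\rho_k>0$, independent of the valley, such that*
$$\nu_0\propto\prod_kE_{\ell_k}^{\,\rho_k}\,\mu,\qquad\sum_k\rho_k=y-1 .\tag{4}$$

**Theorem 4.** *Fix $T$ and $T_1$. Let $\ell_1,\dots,\ell_n>0$ be distinct, let $\rho_1,\dots,\rho_n>0$, and put $y=1+\sum_k\rho_k$. A star with $n$ guides satisfying (4) on every valley exists if and only if $yT<T_1$. It is unique up to relabeling the guides.*

Noiseless guides ($T=0$) meet this condition for every target. Hence one worker can reproduce the small-step law of any network, however many workers that network has. For one guide of weight $\gamma$, the correspondence is
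$$y=\frac{(1+\gamma)T_1}{T_1+\gamma T},\qquad\ell=\frac{\gamma\eta}{1+\gamma}.\tag{5}$$
Setting $T=0$ gives Algorithm 1. Letting $\gamma\to\infty$ recovers the classical values $y=T_1/T$ and $\ell=\eta$.

That classical limit is wasteful. By (7) below, the diffusion coefficient along the valley, per gradient and in units of $\alpha\varepsilon$, is $\bar T/(p\Gamma)$. Since $\Gamma\bar T=pT_1+(\Gamma-p)T$, every network satisfies
$$\frac{\bar T}{p\Gamma}\le\frac{T_1}{y^2},$$
with equality exactly when the guides are noiseless or absent. Algorithm 1 attains this bound while storing two models. Separating the time scales sends the left side to zero.

Finally, we turn to escape from a basin. Let $0$ be a local minimizer with $f(0)=0$, and let $\Omega$ be its component of $\{f<\Delta\}$. Assume that $\Omega$ is bounded and contains no other critical point. For one worker, one guide and Gaussian noise, the Freidlin–Wentzell barrier $\mathcal V(f)$ of the small-step diffusion is the infimum of $\frac14\int(|u_1|^2+|u_2|^2)$ over controls that steer
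$$\dot\theta=-\nabla f(\theta)-\frac{\theta-\theta_a}\eta+\sqrt{T_1}\,u_1,\qquad\gamma\dot\theta_a=\frac{\theta-\theta_a}\eta+\sqrt{\gamma T}\,u_2$$
from $(0,0)$ to $\{\theta\in\partial\Omega\}$ in finite time. Without a guide, the barrier is $\Delta/T_1$ for any width of the basin.

**Theorem 5.** *With $y$ as in (5),*
$$\Delta/T_1\le\mathcal V(f)\le y\,\Delta/T_1 .$$
*For every such $f$, the barrier of $f(\cdot/R)$ tends to the lower bound as $R\to0$ and to the upper bound as $R\to\infty$.*

All proofs are in Appendix A. To summarize, one number controls both the tilt along a valley and the largest advantage that a wide basin can gain over a narrow one.

## 6 Synthetic Example

Consider least squares with a scalar prediction $q(\theta)$ and two labels $\pm1$, so that $f=(q^2+1)/2$. Near the unit circle of $\mathbb R^2$, let $q=(|\theta|-1)\sqrt{\lambda(\varphi)}$, where $\varphi$ is the polar angle. The circle is a valley with nonzero eigenvalue $\lambda(\varphi)$. On it, the mini-batch covariance is exactly $\nabla q\nabla q^\top=H$.

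Take $\lambda=2+\cos\varphi$, $\eta=2$, and injected temperature $\varepsilon/2$ on $\theta$. The table gives the density of $\nu_0$ at the flattest point divided by that at the sharpest. The posterior's ratio is $\sqrt3$. All entries are computed from the formulas above.

| Method | Exact gradients | Mini-batches |
|---|---|---|
| SGLD | $\sqrt3\approx1.73$ | $\sqrt3\,e^2\approx12.8$ |
| EMCMC | $\sqrt3\approx1.73$ | $\sqrt{3/2}\,e^2\approx9.05$ |
| EMCMC, noiseless guide | $\sqrt6\approx2.45$ | $\sqrt{3/2}\,e^4\approx66.9$ |

## 7 Conclusion and Discussion

A guiding variable acts as a real number of replicas, set by the imbalance of noise across its spring. Fisher noise turns this effect against flatness. Noiseless guides turn it toward flatness and can realize any product of local entropies with one gradient per step.

The results have limits. They concern low noise, with constants that depend on the landscape. The closed forms require the noise covariance to be a function of the Hessian, and Theorems 3–5 assume small steps and isotropic noise. Theorem 5 is a statement about the action functional. We make no claim about test accuracy or about the cyclical schedules used by Li & Zhang.

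## References

- Alberici, Macris, Mingione (2024). On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures. *Ann. Henri Poincaré*.
- Baldassi et al. (2016). Unreasonable effectiveness of learning neural networks. *PNAS*.
- Bruno, Hwang, An, Sabanis, Lim (2025). Flatness-aware stochastic gradient Langevin dynamics. arXiv:2510.02174.
- Chaudhari, Oberman, Osher, Soatto, Carlier (2018). Deep relaxation. *Res. Math. Sci.*
- Chaudhari et al. (2019). Entropy-SGD. *J. Stat. Mech.*
- Coolen, Penney, Sherrington (1993). Coupled dynamics of fast spins and slow interactions. *Phys. Rev. B*.
- Cowsik, Can, Glorioso (2022). Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv preprint.
- Dotsenko, Franz, Mézard (1994). Partial annealing and overfrustration in disordered systems. *J. Phys. A*.
- Gale, Nikaidô (1965). The Jacobian matrix and global univalence of mappings. *Math. Ann.*
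- Gu, Lyu, Huang, Arora (2023). Why (and when) does local SGD generalize better than SGD? *ICLR*.
- Hwang (1980). Laplace's method revisited. *Ann. Probab.*
- Ilg, Barrat (2007). Driven activation versus thermal activation. arXiv:0704.0738.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? *ICLR*.
- Li, Zhang (2024). Entropy-MCMC: sampling from flat basins with ease. *ICLR*.
- Mattingly, Stuart, Tretyakov (2010). Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*
- Shalova, Schlichting, Peletier (2024). Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
- Zhang, Choromanska, LeCun (2015). Deep learning with elastic averaging SGD. *NeurIPS*.

## A Proof of Theorems

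### A.1 Lemma 1

Normalize $f=0$ on $\mathcal M$, and let $f_\ell(a)=\min_{\theta\in\bar\Theta}\{f(\theta)+|\theta-a|^2/2\ell\}$. For $a$ near $\mathcal M$, the minimizer is unique and nondegenerate. Laplace's method gives, uniformly,
$$e^{\mathcal F(a;\ell)}=(2\pi\ell\varepsilon)^{d/2}e^{-f_\ell(a)/\varepsilon}\big(b(a)+o(1)\big),$$
with $b$ continuous and equal to $E_\ell$ on $\mathcal M$. The function $f_\ell$ vanishes exactly on $\mathcal M$ and grows quadratically, so the remaining $a$ carry exponentially small mass. Its Hessian on $\mathcal M$ is $H(I+\ell H)^{-1}$. Laplace's method in the normal directions gives the limiting density
$$E_\ell^{\,y}\,{\det}_+\big(H(I+\ell H)^{-1}\big)^{-1/2}=E_\ell^{\,y-1}\,{\det}_+H^{-1/2}.\qquad\square$$

### A.2 Theorem 1

Put $z=(\sqrt{\gamma_i}\,\theta_i)_i$, $V(z)=U$ and $\mathbf e=(\sqrt{\gamma_i})_i$. The update becomes
$$z'=z-\alpha\nabla V(z)+\sqrt{2\alpha\varepsilon}\,\Xi,$$
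where $\Xi$ is centered with Lipschitz covariance $Q(z)$. Let $\mathcal N=\{\mathbf e\otimes x:x\in\mathcal M\}$. On $\mathcal N$,
$$\nabla V=0,\qquad J:=\nabla^2V=A_0\otimes I+P\otimes H,\qquad Q=TI+P\otimes s(H).$$
The graph is connected, so $\ker J$ is the tangent space of $\mathcal N$.

For $z$ near $\mathcal N$, the nearest point of $\mathcal N$ is $\bar z=\mathbf e\otimes x$, where $x$ is the point of $\mathcal M$ nearest to $\sum_i\gamma_i\theta_i/\Gamma$. Write $h=z-\bar z$. Fix a small $r_0$, start with $|h|\le r_0$, and let $\tau$ be the exit time from $\{|h|<2r_0\}$. Constants below are uniform in $\alpha$, $\varepsilon$ and $K$.

**Step 1: confinement.** By Assumption 1, for small $r_0$ there is $c>0$ with $|h-\alpha\nabla V(z)|\le(1-2c\alpha)|h|$ in this tube. Also $\operatorname{dist}(z',\mathcal N)\le|z'-\bar z|$. For $q\ge3$ and $b\in\{0,r_0\}$, put $\varrho=(\operatorname{dist}(z,\mathcal N)-b)_+$. The Hessian of $(|\cdot|-b)_+^q$ is bounded by $C(|\cdot|-b)_+^{q-2}$. Taylor's formula and Young's inequality give, conditionally on the past,
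$$\mathbb E\varrho'^{\,q}\le(1-2c\alpha)\varrho^q+C\alpha\varepsilon\varrho^{q-2}+C(\alpha\varepsilon)^{q/2}\le(1-c\alpha)\varrho^q+C\alpha\varepsilon^{q/2}.$$
Sum up to $K\wedge\tau$ with $(q,b)=(3,0)$ and with $(q,b)=(2m+2,r_0)$. This yields
$$\alpha\,\mathbb E\sum_{k<K\wedge\tau}|h_k|^3\le C(1+t\sqrt\varepsilon),\qquad\mathbb P(\tau\le K)\le Ct\varepsilon^m.\tag{6}$$

**Step 2: the drift along the valley.** Let $\mathcal R=\alpha(|h|^3+\varepsilon^{3/2})$. If $\Psi$ has three bounded derivatives, its conditional mean increment is
$$\mathcal D\Psi=-\alpha\nabla\Psi\cdot\nabla V+\tfrac{\alpha^2}2\nabla^2\Psi[\nabla V,\nabla V]+\alpha\varepsilon\operatorname{tr}(Q\nabla^2\Psi)+O(\mathcal R).$$
All functions below are cut off smoothly outside the tube.

For smooth $u$ on $\mathcal M$, put $\tilde u(z)=u(x)$. This function is constant on normal fibers, and $Jh$ is normal. Therefore $\nabla\tilde u(z)\cdot Jh=0$ and $\nabla^2\tilde u(z)[Jh,Jh]=0$.

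At $\bar z$, the contribution of $\Xi$ to $\sum_i\gamma_i\theta_i/\Gamma$ has covariance $\Gamma^{-2}(\Gamma TI+p\,s(H))$. This matrix is block diagonal for the tangent and normal spaces of $\mathcal M$, with tangential block $(\bar T/\Gamma)I$. Hence $\operatorname{tr}(Q\nabla^2\tilde u)(\bar z)=(\bar T/\Gamma)\Delta_{\mathcal M}u$. Expanding $\nabla V=Jh+\frac12\nabla^3V[h,h]+O(|h|^3)$ and using $\varepsilon|h|\le|h|^3+\varepsilon^{3/2}$, we get
$$\mathcal D\tilde u=-\alpha\,h^\top Gh+\alpha\varepsilon\frac{\bar T}\Gamma\Delta_{\mathcal M}u+O(\mathcal R),$$
where $G$ is the restriction of $\frac12\nabla^3V(\bar z)[\nabla\tilde u(\bar z),\cdot,\cdot]$ to the normal space.

On symmetric matrices over the normal space, let $\mathcal JX=JX+XJ-\alpha JXJ$. This operator is self-adjoint. Its eigenvalues are $a+a'-\alpha aa'$, for nonzero eigenvalues $a,a'$ of $J$, and they are bounded below by a positive constant for $\alpha\in[0,\alpha_0]$. Set $Y=\mathcal J^{-1}G$ and $v(z)=h^\top Yh$. Then $\nabla v=2Yh+O(|h|^2)$ and $\nabla^2v=2Y+O(|h|)$, so
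$$\mathcal Dv=-\alpha\,h^\top Gh+\alpha\varepsilon\operatorname{tr}(G\mathsf C)+O(\mathcal R),\qquad\mathsf C=\mathcal J^{-1}(2Q^\perp),$$
where $Q^\perp$ is the compression of $Q$ to the normal space.

In an eigenbasis $(e_j)$ of $H$, the matrices $J$ and $Q^\perp$ split into $N\times N$ blocks, and hence so does $\mathsf C$. Its block at a nonzero eigenvalue $\lambda_j$ is $C_{\lambda_j}$. Since $\nabla\tilde u(\bar z)=\mathbf e\otimes\nabla u/\Gamma$, block $j$ contributes $\frac1{2\Gamma}\operatorname{tr}(P\mathsf C_j)\nabla^3f[\nabla u,e_j,e_j]$ to $\operatorname{tr}(G\mathsf C)$.

Tangent $e_j$ contribute zero, as one sees by differentiating $e^\top He=0$ along $\mathcal M$ for a tangent field $e$. The formula for the derivative of a spectral trace now gives
$$\operatorname{tr}(G\mathsf C)=\frac1{2\Gamma}\sum_j\kappa(\lambda_j)\nabla^3f[\nabla u,e_j,e_j]=\frac{\bar T}\Gamma\nabla W\cdot\nabla u .$$
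Thus $\Psi=\tilde u-v$ satisfies
$$\mathcal D\Psi=\alpha\varepsilon\,\mathcal Lu(x)+O(\mathcal R),\qquad\mathcal L=\frac{\bar T}\Gamma\big(\Delta_{\mathcal M}-\nabla W\cdot\nabla\big).\tag{7}$$

**Step 3: averaging.** The $\lambda_j$ are bounded away from zero, so $W$ is smooth in $(x,\alpha)\in\mathcal M\times[0,\alpha_0]$. Since $\mathcal M$ is compact and connected, $\mathcal Lu=g-\int g\,d\nu_\alpha$ has a solution with uniformly bounded $C^4$ norm. The corresponding $\Psi$ is uniformly bounded in $C^3$.

Sum the increments of $\Psi$ up to $K\wedge\tau$. As $\Psi$ is Lipschitz, the martingale part has variance at most $C\alpha\varepsilon K=Ct$. By (6) and (7),
$$\mathbb E\Big|\alpha\varepsilon\sum_{k<K\wedge\tau}\mathcal Lu(x_k)\Big|\le C\big(1+\sqrt t+t\sqrt\varepsilon\big).$$
We may assume $t\ge1$, and we divide by $t$. Replacing $g(x_k)$ by $g(\theta_i^k)$ costs at most $C|h_k|\le C(\sqrt\varepsilon+|h_k|^3/\varepsilon)$, whose average is controlled by (6). The terms with $k\ge\tau$ cost at most $C\,\mathbb P(\tau\le K)$. $\square$

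### A.3 Theorem 2

Put $a=\alpha\lambda$. Then
$$I-\alpha A_\lambda=\begin{pmatrix}\beta-a&1-\beta\\1-\beta&\beta\end{pmatrix},$$
with trace $\mathsf t=2\beta-a$ and determinant $\mathsf d=2\beta-1-\beta a$. The stability condition follows from $\det(2I-\alpha A_\lambda)=4\beta-(1+\beta)a$.

The term $2TI$ in (2) contributes $T[A_\lambda^{-1}+(2/\alpha-A_\lambda)^{-1}]$ to $C_\lambda$. Taking $(1,1)$ entries,
$$\kappa(\lambda)=T\Big(\frac1\lambda+\frac1{\lambda_*-\lambda}\Big)+s(\lambda)c(\lambda),\qquad c(\lambda)=2\alpha\sum_{k\ge0}\big[(I-\alpha A_\lambda)^k\big]_{11}^2 .$$
The entries $[(I-\alpha A_\lambda)^k]_{11}$ have generating function $(1-\beta z)/(1-\mathsf tz+\mathsf dz^2)$. The ARMA(2,1) variance formula gives
$$c=2\alpha\,\frac{(1+\beta^2)(1+\mathsf d)-2\beta\mathsf t}{(1-\mathsf d)\big((1+\mathsf d)^2-\mathsf t^2\big)}=\frac{2\alpha\beta\,[2(1-\beta)+(1+\beta)a]}{a\,[2(1-\beta)+\beta a]\,[4\beta-(1+\beta)a]}.$$
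In partial fractions,
$$c(\lambda)=\frac{1/2}\lambda+\frac w{\lambda+1/\ell}+\frac{w+1/2}{\lambda_*-\lambda}.\tag{8}$$
Since $c=O(\lambda^{-2})$ and $s$ is affine, $sc$ has no polynomial part. Its residues are those of $c$ multiplied by $s(0)$, $s(-1/\ell)$ and $s(\lambda_*)$. With $\bar T=T+s_0/2$,
$$\frac{\kappa(\lambda)}{\bar T}=\frac1\lambda+\frac{y-1}{\lambda+1/\ell}+\frac\chi{\lambda_*-\lambda}.$$
Integration gives $\nu_\alpha$. As $\alpha\to0$, we have $w\to\frac12$, $\lambda_*\to\infty$ and $\chi/\lambda_*\to s_1/\bar T$, which gives (3). $\square$

### A.4 Theorem 3

**Lemma 2.** *Let $\mathcal A,\mathcal P\succeq0$ act on a Euclidean space. Suppose that $\ker\mathcal A=\mathbb Rk$, $\mathcal Pk\ne0$ and $\mathcal Pv=v$. Then*
$$\langle v,(\mathcal A+\lambda\mathcal P)^{-1}v\rangle=\sum_j\frac{m_j}{\lambda+b_j},\qquad m_j,b_j\ge0 .$$
*The total mass $\sum_jm_j$ is $|v|^2$, and the mass at $b=0$ is $\langle v,k\rangle^2/\langle k,\mathcal Pk\rangle$.*

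*Proof.* Choose a basis $(k_j)$ that is orthonormal for $\mathcal A+\mathcal P\succ0$ and orthogonal for $\mathcal P$. Let $t_j=\langle k_j,\mathcal Pk_j\rangle\in[0,1]$. If $v=\sum_jv_jk_j$, then $\langle v,k_j\rangle=\langle\mathcal Pv,k_j\rangle=t_jv_j$. The left side therefore equals $\sum_jt_j^2v_j^2/(1-t_j+\lambda t_j)$. So $m_j=t_jv_j^2$, and these sum to $\langle v,\mathcal Pv\rangle=|v|^2$. Finally, $b_j=0$ means $t_j=1$, that is, $k_j\propto k$. $\square$

At $\alpha=0$, equation (2) gives $\kappa=T\operatorname{tr}(PA_\lambda^{-1})+s_0c(\lambda)$. Here $c=\operatorname{tr}(PX)$, where $A_\lambda X+XA_\lambda=2P$.

Apply Lemma 2 to $(A_0,P)$ with $k=\mathbf e$ and $v$ each worker's coordinate vector. Summing, $\operatorname{tr}(PA_\lambda^{-1})$ has total mass $p$ and mass $1$ at zero.

Next apply it on symmetric matrices, with
$$\mathcal AX=\tfrac12(A_0X+XA_0),\qquad\mathcal PX=\tfrac12(PX+XP),\qquad v=P,\qquad k=\mathbf e\mathbf e^\top .$$
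Then $c$ has total mass $p$ and mass $p^2/(p\Gamma)=p/\Gamma$ at zero.

Hence $\kappa$ has total mass $pT_1$ and mass $\bar T$ at zero, so
$$\frac{\kappa(\lambda)}{\bar T}=\frac1\lambda+\sum_k\frac{\rho_k}{\lambda+1/\ell_k},\qquad\sum_k\rho_k=y-1.\tag{9}$$
Integration gives (4). $\square$

### A.5 Theorem 4

The circles of Section 6, with arbitrary positive $\lambda(\varphi)$, show that (4) holds on every valley if and only if (9) holds. For $p=1$, Section A.4 gives $\kappa=T/\lambda+s_0c$, and comparing total masses forces $\bar T=T_1/y$. Thus (9) requires $s_0>0$ and is equivalent to
$$c(\lambda)=\sum_{k=0}^n\frac{w_k}{\lambda+b_k},\qquad w_0=\frac{T_1/y-T}{s_0},\qquad w_k=\frac{\rho_kT_1}{ys_0},\tag{10}$$
where $b_0=0$ and $b_k=1/\ell_k$. Any star has $w_0=1/\Gamma>0$, so $yT<T_1$ is necessary. Conversely, this inequality makes $(w_k)$ a positive probability vector. It remains to realize (10) uniquely.

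**Step 1: coordinates on stars.** Let guide $j$ have weight $\gamma_j$, spring parameter $\eta_j$ and rate $r_j=1/(\gamma_j\eta_j)$. A Schur complement gives
$$R_\lambda(z):=\big[(z+A_\lambda)^{-1}\big]_{11}=\frac1{\lambda+\phi(z)},\qquad\phi(z)=z\Big(1+\sum_j\frac{\gamma_jr_j}{z+r_j}\Big).$$
We have $\operatorname{Im}\phi(i\omega)=\omega D(\omega^2)$, where $D(u)=1+\sum_j\gamma_jr_j^2/(u+r_j^2)$.

Suppose that the rates are distinct. Since $D$ decreases between its poles, it has $n$ simple negative zeros $-\sigma_k^2$, and
$$\frac1{uD(u)}=\sum_{k=0}^n\frac{w_k'}{u+\sigma_k^2},\qquad\sigma_0=0,\qquad w_k'>0,\qquad\sum_kw_k'=1.\tag{11}$$

Conversely, take any positive probability vector $w'$ and distinct $\sigma_1,\dots,\sigma_n>0$. The right side of (11) decreases between its poles, so it has $n$ simple negative zeros. The function $D$ defined by (11) has positive residues at these zeros, has no other poles, and tends to $1$ at infinity. It therefore comes from exactly one star with distinct rates.

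**Step 2: the forward map.** By the spectral theorem, $R_\lambda(z)=\sum_im_i/(z+x_i)$ with $x_i>0$. Plancherel's identity gives $c=\frac1\pi\int_{\mathbb R}|R_\lambda(i\omega)|^2d\omega$. Moreover,
$$|R_\lambda(i\omega)|^2=\frac{-\operatorname{Im}R_\lambda(i\omega)}{\operatorname{Im}\phi(i\omega)}=\sum_{i,k}\frac{m_iw_k'\,\omega^2}{(\omega^2+x_i^2)(\omega^2+\sigma_k^2)}.$$
Each term integrates to $\pi m_iw_k'/(x_i+\sigma_k)$. Hence
$$c(\lambda)=\sum_kw_k'R_\lambda(\sigma_k)=\sum_k\frac{w_k'}{\lambda+\phi(\sigma_k)}.$$
These poles are distinct, because $\phi$ increases on $[0,\infty)$. Guides with equal rates merge in $\phi$ and give too few poles for (10). So (10) holds exactly when the rates are distinct and, after relabeling, $w'=w$ and $\phi(\sigma_k)=b_k$.

Fix $w$. For $\sigma\in(0,\infty)^n$, define
$$\Phi_k(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma_k^2}{\omega^2+\sigma_k^2}D_\sigma(\omega)\,d\omega,\qquad D_\sigma(\omega)=\Big(w_0+\sum_{l=1}^n\frac{w_l\,\omega^2}{\omega^2+\sigma_l^2}\Big)^{-1}.$$
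For distinct $\sigma_k$, equation (11) says that $D_\sigma(\omega)=D(\omega^2)$. Integrating the terms of $D$ one at a time gives $\Phi_k(\sigma)=\phi(\sigma_k)$. We must show that $\Phi(\sigma)=b$ has exactly one solution.

**Step 3: existence.** Since $1\le D_\sigma\le1/w_0$, we have $\sigma_k\le\Phi_k\le\sigma_k/w_0$. The continuous map $\sigma\mapsto(b_k\sigma_k/\Phi_k(\sigma))_k$ therefore sends the box $\prod_k[w_0b_k,b_k]$ into itself. Brouwer's theorem gives a solution. Its coordinates are distinct, because $\sigma_k=\sigma_l$ would imply $b_k=b_l$.

**Step 4: uniqueness.** By the Gale–Nikaidô theorem, a differentiable map on a rectangle is injective if all principal minors of its Jacobian are everywhere positive. Here $\partial_l\Phi_k=d_k\delta_{kl}+M_{kl}$, where
$$d_k=\frac4\pi\int_0^\infty\frac{\sigma_k\omega^2D_\sigma}{(\omega^2+\sigma_k^2)^2}d\omega>0,\qquad M_{kl}=\frac4\pi\sigma_k^2w_l\sigma_l\int_0^\infty\frac{\omega^2D_\sigma^2\,d\omega}{(\omega^2+\sigma_k^2)(\omega^2+\sigma_l^2)^2}.$$
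By Andréief's identity (the integral form of Cauchy–Binet), each principal minor of $M$ is the integral, against a positive measure, of
$$\det\big[(\omega_i^2+\sigma_k^2)^{-1}\big]\,\det\big[(\omega_i^2+\sigma_k^2)^{-2}\big].$$
Borchardt's identity states that the second determinant equals the first times the permanent of $[(\omega_i^2+\sigma_k^2)^{-1}]$. The integrand is thus a square times a positive number. All principal minors of $M$ are therefore nonnegative, and adding a positive diagonal makes them positive. Hence $\Phi$ is injective.

For $n=1$, we have $w_0=1/(1+\gamma)$, $\sigma_1=r_1\sqrt{1+\gamma}$ and $\phi(\sigma_1)=r_1(1+\gamma)$. This gives (5). $\square$

### A.6 Theorem 5

**Equal temperatures.** If $T=T_1=1$, the cost in the coordinates of Section A.2 is $\frac14\int|\dot z+\nabla V|^2$. It is at least the increase of $V$, and hence at least $\Delta$.

Conversely, take $x\in\Omega$ near $\partial\Omega$. The gradient flow of $V$ from $\theta=\theta_a=x$ keeps $V\le f(x)<\Delta$. It stays bounded with $\theta$ in a compact subset of $\Omega$, so it converges to the origin. Its time reversal costs at most $f(x)$, and short connecting segments at the two ends cost arbitrarily little. The barrier is therefore $\Delta$.

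**The two bounds.** Let $r=1/(\gamma\eta)$, and let $\mathcal K$ be causal convolution with the kernel $re^{-r\,\cdot}$ on $L^2[0,t]$. Then $\|\mathcal K\|\le1$. Eliminating $\theta_a$ gives
$$F:=\dot\theta+\gamma\mathcal K\dot\theta+\nabla f(\theta)=\sqrt{T_1}\,u_1+\sqrt{\gamma T}\,\mathcal Ku_2 .$$
The least cost of a given path $\theta$ is thus
$$\tfrac14\big\langle F,(T_1+\gamma T\mathcal K\mathcal K^*)^{-1}F\big\rangle.\tag{12}$$
Since $0\preceq\mathcal K\mathcal K^*\preceq I$ and $\bar T=(T_1+\gamma T)/(1+\gamma)=T_1/y$,
$$\bar T\,(I+\gamma\mathcal K\mathcal K^*)\preceq T_1+\gamma T\mathcal K\mathcal K^*\preceq T_1(I+\gamma\mathcal K\mathcal K^*).$$
Inverting and comparing with the equal-temperature cost proves both bounds.

**Narrow basins.** Rescaling space by $R$ and time by $R^2$ shows that dilating $f$ is equivalent to replacing $\eta$ by $\eta/R^2$. So $R\to0$ corresponds to $r\to0$ with $f$ fixed. Fix a path that is nearly optimal without a guide. On its time interval, $\|\mathcal K\|\le rt\to0$, so (12) tends to its cost without a guide. Hence $\mathcal V\to\Delta/T_1$.

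**Wide basins.** Now let $r\to\infty$. Take nearly optimal paths, stopped on first reaching $\partial\Omega$. By (12), their cost is at least $\|F\|^2/(4(1+\gamma)\bar T)$, so $\|F\|$ is bounded.

Put $\psi=\mathcal K\dot\theta$. Then
$$\dot\theta=\psi+\dot\psi/r,\qquad\psi(0)=0,\qquad|\psi(t)|\le\sqrt{r/2}\,\|\dot\theta\| .$$
It follows that $\langle\psi,\dot\theta\rangle\ge0$. Also $\langle\nabla f(\theta),\dot\theta\rangle=\Delta$. Hence $\|\dot\theta\|^2\le\langle F,\dot\theta\rangle$, and $\|\dot\theta\|$ is bounded. Integration by parts gives
$$\langle\nabla f(\theta),\dot\theta-\psi\rangle=\frac1r\Big(\nabla f(\theta(t))\cdot\psi(t)-\langle\nabla^2f(\theta)\dot\theta,\psi\rangle\Big)=O(r^{-1/2}).$$
Consequently,
$$\|F\|^2\ge4\langle\nabla f(\theta),\dot\theta+\gamma\psi\rangle=4(1+\gamma)\Delta-O(r^{-1/2}).$$
Thus $\liminf\mathcal V\ge\Delta/\bar T=y\Delta/T_1$, which matches the upper bound. $\square$
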